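\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\St}{\mathbf{St}}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{A short proof of the reduction theorem\\ for sequential workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Consider a stability problem with Plott choice functions in which every contract of a worker involves at least one firm and no other worker. Danilov proved that splitting the workers who apply several Plott functions in sequence into clones gives a problem whose stable systems are in bijection with the original ones. We derive this theorem from one computation and show, under the same assumptions, that the bijection is an isomorphism for the Blair order of the firms.

\section{Introduction}

Suppose that a worker chooses contracts in several steps, each time applying a Plott function to what is left of the menu. Danilov \cite[Theorems 1--3]{D1} showed that such a worker can be replaced by a list of clones, one for each step, so that the stable systems of the two problems correspond bijectively. The reduction is used by Karzanov \cite[Section 8]{K}. The idea of treating the places of an agent as separate agents is older; see \cite{GS} for a single linear order with a quota and \cite{KS} for slots with their own orders.

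The proof in \cite{D1}, the only one known to us, deals with one worker and two clones. It checks acceptability and the absence of blocking contracts separately, in both directions and for each clone, and reaches the general case by iteration. We treat all workers and all clones at once. There is a projection $\pi$ from the new contracts to the old ones, and we write down a map $\sigma$ on sets of contracts going the other way. The stable systems of the old problem are the fixed points of $\pi\sigma$. In the new problem the stability condition turns out to be the very recursion that defines sequential choice, so its stable systems are the fixed points of $\sigma\pi$. This gives the bijection (Theorem 1).

The formula for $\sigma$ also answers a question from \cite[Section 4]{D1}. The bijection was expected there to be an order isomorphism, and this was proved for bipartite problems with linear clones and cardinally monotone firms. Theorem 2 removes these three restrictions. In both theorems, every contract of a worker is assumed to involve at least one firm and no other worker.

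Sections 2 and 3 collect known facts, with proofs, so that no outside result is needed. The construction and the theorems are stated in Section 4. Section 5 comments on the assumptions and on related work, and Section 6 contains the proofs.

\section{Two operations on Plott choice functions}

Both operations, and Propositions 1 and 2 about them, come from \cite{D1}.

\subsection{Plott choice functions}

A \emph{choice function} (CF) on a set $X$ assigns to each $A\subseteq X$ a subset $C(A)\subseteq A$. It is a \emph{Plott} CF if it has the following two properties.\medskip

\emph{Consistency:} $C(A)\subseteq B\subseteq A$ implies $C(B)=C(A)$.

\emph{Substitutability:} $B\subseteq A$ implies $C(A)\cap B\subseteq C(B)$.\medskip

The second property says exactly that the rejected set $\overline C(A)=A-C(A)$ is monotone in $A$ (cf.\ \cite{F}). We write $A\cup x$ for $A\cup\{x\}$.\medskip

\textbf{Lemma.} \emph{Let $C$ be a Plott CF on $X$ and let $A,S\subseteq X$. Then $S=C(A)$ if and only if $S=\{x\in A:\ x\in C(S\cup x)\}$.}\medskip

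Proof. If $S=C(A)$, consistency gives $C(S\cup x)=S$ for all $x\in A$, and the second equality follows. Conversely, that equality gives $S\subseteq A$ and $C(S)=S$. By substitutability, every $x\in C(A)$ lies in $C(S\cup x)$, hence in $S$. So $C(A)\subseteq S\subseteq A$ and $C(A)=C(S)=S$. $\Box$

\subsection{Sequential choice}

Let $F_1,\dots,F_q$ be Plott CFs on $X$. The \emph{portions} $S_1,\dots,S_q$ of a menu $A\subseteq X$ are defined by the recursion
\begin{equation}\label{rec}
S_j=F_j\bigl(A-(S_1\cup\dots\cup S_{j-1})\bigr),\qquad j=1,\dots,q.
\end{equation}
They are disjoint, and their union is by definition $(F_1*\dots*F_q)(A)$. The set left after $j$ steps is $\overline F_j\cdots\overline F_1(A)$, so it is monotone in $A$. When each $F_j$ is \emph{linear}, that is, takes the maximum of a linear order, one obtains the sequential, or lexicographic, CFs of \cite{CY,D1}.\medskip

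\textbf{Proposition 1.} \emph{$C=F_1*\dots*F_q$ is a Plott CF.}\medskip

Proof. We have just seen that $\overline C$ is monotone. Let $C(A)\subseteq B\subseteq A$. If $A$ and $B$ have the same first $j-1$ portions, with union $U$, then $F_j(A-U)\subseteq B-U\subseteq A-U$, so their $j$-th portions agree by the consistency of $F_j$. Hence $C(B)=C(A)$. $\Box$

\subsection{Choice of the lowest copy}

Let $\pi:Y\to X$ be a map whose fibers are finite and linearly ordered. The elements of $\pi^{-1}(x)$ are called \emph{copies} of $x$. For a Plott CF $C$ on $X$ and $B\subseteq Y$ put
\begin{equation}\label{lift}
\wt C(B)=\{y\in B:\ \pi y\in C(\pi B),\ \text{and $B$ has no copy of $\pi y$ below $y$}\}.
\end{equation}
This is the `integral' of \cite{D1} with linear CFs on the fibers. Every non-empty part of a fiber has a lowest element, so
\begin{equation}\label{proj}
\pi\wt C(B)=C(\pi B).
\end{equation}

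\textbf{Proposition 2.} \emph{$\wt C$ is a Plott CF.}\medskip

Proof. Both conditions in (\ref{lift}) survive when $B$ shrinks to a subset containing $y$, which is substitutability. Let $\wt C(B)\subseteq B'\subseteq B$. Applying $\pi$ and using (\ref{proj}) and the consistency of $C$, we get $C(\pi B')=C(\pi B)$. Over each point of this set, the lowest element of $B$ belongs to $B'$. Hence $\wt C(B')=\wt C(B)$. $\Box$

\section{Stability problem}

A \emph{problem} $I$ consists of a set $N$ of agents, a set $E$ of contracts, a set of participants $P(e)\subseteq N$ for each contract $e$, and a Plott CF $C_a$ on $E(a)=\{e: a\in P(e)\}$ for each agent $a$. For $S\subseteq E$ put $S(a)=S\cap E(a)$. A contract $e\in E(a)$ is \emph{desirable} for $a$ at $S$ if $e\in C_a(S(a)\cup e)$.\medskip

\textbf{Definition.} A system $S\subseteq E$ is \emph{stable} if
\begin{equation}\label{stab}
S=\{e\in E:\ e\text{ is desirable at $S$ for every }a\in P(e)\}.
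\end{equation}

This is the definition of \cite{D1}. The inclusion $\subseteq$ is acceptability, $C_a(S(a))=S(a)$ for all $a$, and the inclusion $\supseteq$ is the absence of blocking contracts. The set of stable systems is denoted by $\St(I)$.

Let $N$ be divided into a set $M$ of \emph{firms} and a set $W$ of \emph{workers}, with at most one worker in each contract. A contract may involve any number of firms. Then $E$ is the disjoint union of the sets $E(w)$, $w\in W$, and the set $R$ of contracts without workers. Put
\begin{align*}
D(S)&=\{e\in E:\ e\text{ is desirable at $S$ for every firm in }P(e)\},\\
C_W(A)&=(A\cap R)\cup\bigcup_{w\in W}C_w(A(w)).
\end{align*}

\textbf{Proposition 3.} \emph{A system $S$ is stable if and only if $S=C_W(D(S))$.}\medskip

Proof. Let $A=D(S)$. On $R$, equality (\ref{stab}) reads $S\cap R=A\cap R$. On $E(w)$ it reads $S(w)=\{e\in A(w): e\in C_w(S(w)\cup e)\}$, which by the Lemma means $S(w)=C_w(A(w))$. $\Box$\medskip

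For bipartite problems this criterion is due to Danilov \cite[Proposition 1]{D2}, and the Lemma is essentially his argument; see also \cite{DS}. Earlier descriptions of stable systems as fixed points can be found in \cite{A,F,EO}.

\section{Disaggregation of workers}

From now on, $I$ is a problem with $N=M\sqcup W$ such that\medskip

1) no contract involves two workers;

2) every contract of a worker involves at least one firm;

3) for each worker $w$ we have $C_w=C_{w(1)}*\dots*C_{w(q_w)}$, where the $C_{w(j)}$ are Plott CFs on $E(w)$.\medskip

The firms have arbitrary Plott CFs. Assumption 2) is tacit in \cite{D1}, and Section 5 shows that it can always be arranged.

Here is the modified problem $\wt I$ of \cite{D1}. The firms and the contracts in $R$ are kept. A worker $w$ is replaced by clones $w(1),\dots,w(q_w)$. A contract $e\in E(w)$ is replaced by copies $e_1,\dots,e_{q_w}$, listed from the lowest to the highest. The participants of $e_j$ are $w(j)$ and the firms of $e$. The projection $\pi:\wt E\to E$ sends $e_j$ to $e$ and is the identity on $R$.

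The clone $w(j)$ uses the CF $C_{w(j)}$, with $e_j$ identified with $e$. A firm $m$ uses the CF $\wt C_m$ given by (\ref{lift}) on $\wt E(m)=\pi^{-1}(E(m))$. All these are Plott CFs, and no contract involves two clones. So Proposition 3 applies to $\wt I$ as well.

For any $S\subseteq E$, with $A=D(S)$, define
$$
\sigma(S)=(A\cap R)\cup\{e_j:\ e\text{ lies in the $j$-th portion of $A(w)$ for some }w\in W\},
$$
where the portions of $A(w)$ are taken with respect to $C_{w(1)},\dots,C_{w(q_w)}$. In words, each worker chooses among the contracts that the firms desire, and labels each chosen contract with the step at which it was taken.\medskip

\textbf{Theorem 1.} \emph{Under assumptions 1)--3), the map $\wt S\mapsto\pi(\wt S)$ is a bijection of $\St(\wt I)$ onto $\St(I)$, with inverse $\sigma$. Moreover, $\pi$ maps each stable system $\wt S$ one-to-one onto $\pi(\wt S)$.}\medskip

This gives Theorem 3 of \cite{D1}. Theorems 1 and 2 of that paper are the case of one worker with two clones.

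For systems $S$ and $T$ write $S\preceq_M T$ if $C_m(S(m)\cup T(m))\subseteq T(m)$ for every firm $m$. This is the Blair order \cite{B} of the firms. The relation $\wt\preceq_M$ in the problem $\wt I$ is defined in the same way from the CFs $\wt C_m$.\medskip

\textbf{Theorem 2.} \emph{Under assumptions 1)--3), let $\wt S,\wt T\in\St(\wt I)$ have projections $S,T$. Then $\wt S\mathrel{\wt\preceq_M}\wt T$ if and only if $S\preceq_M T$.}\medskip

Both theorems are proved in Section 6.

\section{Discussion}

Assumption 2) cannot simply be omitted. Let a worker be the only participant of two contracts $a$ and $b$, and let both steps of his choice maximize the order $a>b$. The only stable system is $\{a,b\}$. After the splitting it is $\{a_1,a_2\}$, whose projection is not stable. It is a firm that prevents two clones from signing the same contract. In \cite{D1} this is used when the sets of contracts of the two clones are taken to be disjoint.

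However, the assumption does not restrict the reduction. Let $Z$ be the set of contracts whose only participant is a worker. Take any firm $m$, or a dummy one if there are none, make it a participant of all contracts in $Z$, and give it the Plott CF
$$
A\mapsto C_m(A-Z)\cup(A\cap Z).
$$
The contracts in $Z$ are always desirable for this firm, and the desirability of its other contracts is unchanged. So $\St(I)$ stays the same, and now 2) holds.

The computation below has an algorithmic relative. When applicants try the slots of a school in a fixed order during deferred acceptance, the slots end up holding the sequential choice from the set of applicants; see \cite[proof of Lemma 1]{NY} and compare \cite{KS}. Here $D(S)$ plays the role of the set of applicants. It is defined for every system $S$, so the argument covers all stable systems and needs neither an algorithm nor bipartiteness. Nor does it use finiteness of $N$ or $E$.

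\section{Proofs of Theorems 1 and 2}

\textbf{Proof of Theorem 1.} The union of the portions of $A(w)$ is $C_w(A(w))$, so $\pi\sigma(S)=C_W(D(S))$. By Proposition 3,
\begin{equation}\label{down}
S\in\St(I)\iff S=\pi\sigma(S).
\end{equation}

Now take any $\wt S\subseteq\wt E$, and put $S=\pi(\wt S)$, $A=D(S)$ and $S_j(w)=\{e\in E(w): e_j\in\wt S\}$. By (\ref{lift}), a contract $y\in\wt E(m)$ is desirable for the firm $m$ at $\wt S$ exactly when $\pi y$ is desirable for $m$ at $S$ and $\wt S$ has no copy of $\pi y$ below $y$. So a contract in $R$ is desirable at $\wt S$ for all its firms if and only if it lies in $A$. For $e\in E(w)$, the copy $e_j$ has at least one firm, and it is desirable for all of them if and only if
$$
e\in A(w)-(S_1(w)\cup\dots\cup S_{j-1}(w)).
$$
Thus Proposition 3, applied to $\wt I$, says that $\wt S$ is stable if and only if $\wt S\cap R=A\cap R$ and
$$
S_j(w)=C_{w(j)}\bigl(A(w)-(S_1(w)\cup\dots\cup S_{j-1}(w))\bigr)\quad\text{for all $w$ and $j$}.
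$$
This is the recursion (\ref{rec}): it says that the sets $S_j(w)$ are the portions of $A(w)$. Therefore
\begin{equation}\label{up}
\wt S\in\St(\wt I)\iff\wt S=\sigma\pi(\wt S).
\end{equation}

It remains to use a familiar fact about any two maps in opposite directions. If $\wt S=\sigma\pi(\wt S)$, then $\pi(\wt S)$ is fixed by $\pi\sigma$, and $\sigma$ returns it to $\wt S$. If $S=\pi\sigma(S)$, then $\sigma(S)$ is fixed by $\sigma\pi$, and $\pi$ returns it to $S$. By (\ref{down}) and (\ref{up}), $\pi$ and $\sigma$ are mutually inverse bijections between $\St(\wt I)$ and $\St(I)$. Finally, $\pi$ is one-to-one on $\sigma(S)$ because the portions of a menu are disjoint. $\Box$\medskip

\textbf{Proof of Theorem 2.} Applying $\pi$ to $\wt C_m(\wt S(m)\cup\wt T(m))\subseteq\wt T(m)$ and using (\ref{proj}) gives $C_m(S(m)\cup T(m))\subseteq T(m)$. This is the `only if' part, as in \cite[Proposition 3]{D1}.

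Conversely, let $S\preceq_M T$. We first show that $D(T)\subseteq D(S)$, a known property of desirability \cite[Section 2]{DS}. Let $e$ be desirable for a firm $m$ at $T$, and put $B=S(m)\cup T(m)\cup e$. By substitutability,
$$
C_m(B)\subseteq C_m(S(m)\cup T(m))\cup e\subseteq T(m)\cup e\subseteq B.
$$
By consistency, $C_m(B)=C_m(T(m)\cup e)$, and this set contains $e$. Substitutability now gives $e\in C_m(S(m)\cup e)$, as required.

By Theorem 1, $\wt S=\sigma(S)$ and $\wt T=\sigma(T)$. Suppose that $e\in E(w)$, $e_i\in\wt S$ and $e_j\in\wt T$. Then $e$ is not among the contracts left after $i$ steps of choice from $D(S)\cap E(w)$. By the monotonicity noted in Section 2.2, it is not left after $i$ steps of choice from the smaller menu $D(T)\cap E(w)$ either. Hence $j\le i$. So, for a contract common to $S$ and $T$, its copy in $\wt T$ is at least as low as its copy in $\wt S$.

From $\wt S(m)\cup\wt T(m)$, the firm $m$ takes the lowest available copy of each contract in $C_m(S(m)\cup T(m))$. These contracts lie in $T(m)$, and so their lowest available copies lie in $\wt T(m)$. Thus $\wt S\mathrel{\wt\preceq_M}\wt T$. $\Box$

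\end{document}
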